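\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\hG}{\widehat G}

\title{Polygonal Unadjusted Langevin Algorithms:\\ A one-step proof of the convergence of TH$\varepsilon$O POULA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Lim and Sabanis that the algorithm TH$\varepsilon$O POULA (TheoPouLa), run for $n$ steps with learning rate $\lambda$, is within $C_1\sqrt\lambda+C_2e^{-C_0\lambda n}$ of the Gibbs measure in Wasserstein-1 distance. The proof is a single one-step recursion for a coupling of the algorithm with a stationary chain. It uses no moment estimate for the algorithm, no ergodicity theorem or functional inequality, and no stochastic calculus. The result holds for every $\lambda\le1$ under second-moment assumptions, and its constants are explicit and polynomial in the dimension. The accompanying Wasserstein-2 and excess risk bounds are also recovered.
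\end{abstract}

\section{Introduction}

Training a neural network amounts to minimizing a nonconvex function $u:\R^d\to\R$ whose gradient is observed through an unbiased estimate $H(\theta,X)$. Langevin-based algorithms approach this problem by sampling from the Gibbs measure
\[
\pi_\beta(\rd\theta)\propto e^{-\beta u(\theta)}\,\rd\theta ,
\]
which for large $\beta$ puts most of its mass near the global minimizers \cite{hwang}. The basic example is stochastic gradient Langevin dynamics \cite{welling,raginsky}. It can be unstable when $H$ grows faster than linearly. Lim and Sabanis \cite{LS} therefore proposed the iteration
\begin{equation}\label{eq:alg}
\theta_0^\lambda=\theta_0,\qquad
\theta_{n+1}^\lambda=\theta_n^\lambda-\lambda H_\lambda(\theta_n^\lambda,X_{n+1})+\sqrt{2\lambda\beta^{-1}}\,\xi_{n+1},
\end{equation}
called TheoPouLa, in which $H_\lambda$ damps the large coordinates of the stochastic gradient and amplifies the small ones. Their main theorem bounds the Wasserstein-1 distance between the law of $\theta_n^\lambda$ and $\pi_\beta$, uniformly in $n$.

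This paper gives a simpler proof of that theorem. It rests on two observations. The first is that moments of the algorithm are not needed. Compare the iterate $\theta$ with a point $y$ drawn from $\pi_\beta$. If $\theta$ is very far from $y$, the regularization term pulls it closer, and no discretization error has to be estimated. Otherwise $|\theta|$ is bounded by a polynomial in $|y|$, so every error is controlled by the moments of $\pi_\beta$. The second observation is that the cost function in a reflection coupling can be chosen concave in the \emph{squared} distance, with slope at most $\lambda^{-1/2}$. An ordinary mean-square estimate then handles the taming bias, the gradient noise and the time discretization together.

Section~\ref{sec:algo} states the results, Section~\ref{sec:comp} compares the proof with earlier ones, and Section~\ref{sec:proofs} gives the argument. The supporting calculations are written out in Appendices~\ref{app:aux} and~\ref{app:lemmas}.

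\subsection{Related work: tamed Langevin algorithms and coupling methods}

The analysis in \cite{LS} follows a scheme used by Chau et al.\ \cite{chau}. One bounds the moments of the algorithm, compares it with the Langevin diffusion on blocks of time, and joins the blocks by the contraction theorem of Eberle, Guillin and Zimmer \cite{EGZ}. The same scheme is used for TUSLA \cite{tusla} and e-TH$\varepsilon$O POULA \cite{etheo}. Recent work on other tamed algorithms also combines a finite-horizon estimate with the ergodicity of the diffusion. Zhou and Chen \cite{relta} obtain first-order accuracy for a lighter taming and a smoother drift. Lytras, Makras and Sabanis \cite{sgtula} treat exact subgradients, with constants polynomial in the dimension. For exact gradients there are also entropy arguments based on functional inequalities; see, e.g., \cite{LM}.

Reflection coupling is due to Lindvall and Rogers \cite{LR}. Eberle \cite{eberle} combined it with concave costs, Luo and Wang \cite{LW} used costs that are convex at infinity, and Eberle and Majka \cite{EM} treated Markov chains. The work closest to ours is that of Majka, Mijatovi\'c and Szpruch \cite{MMS} on globally Lipschitz drifts. We take from it the idea of reflecting only small Gaussian increments, and a cost function that is first exponential and then quadratic. Bao, Majka and Wang \cite{BMW} developed discrete couplings for tamed schemes with exact drift.

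Several other devices that we use are known. Reflection is switched off near the diagonal in \cite{eberle}, and the distance is smoothed at the origin in \cite{cheng}. Local errors are measured along the exact or stationary dynamics in \cite{BIK,DE}. Our stationary chain is exact Hamiltonian Monte Carlo, whose relation to the Langevin algorithm is explained in \cite{neal}.

\subsection{Our contributions}

\begin{itemize}
\item We derive the Wasserstein-1 and Wasserstein-2 bounds of \cite{LS} from one recursion, inequality~\eqref{eq:rec}. Apart from calculus and elementary probability, the only result quoted is Liouville's theorem that Hamiltonian flows preserve volume.
\item We prove a one-step estimate, Lemma~\ref{lem:drift}, whose error term does not involve the position of the algorithm. It removes the moment estimates from the proof. To our knowledge this estimate is new.
\item We weaken the assumptions to second moments, allow every $\lambda\in(0,1]$, and replace the exponential dependence on the dimension in \cite{LS} by a polynomial one.
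\end{itemize}

\section{The Algorithm TH$\varepsilon$O POULA}\label{sec:algo}

\subsection{Preliminaries and Assumptions}

For a random vector $Y$, write $\cL(Y)$ for its law and $\|Y\|_k=(\E|Y|^k)^{1/k}$. The Wasserstein distance $W_k$ between two laws is the infimum of $\|Y-Y'\|_k$ over pairs $(Y,Y')$ with those marginals. A standard Gaussian vector $\zeta$ in $\R^d$ satisfies $\|\zeta\|_k^2\le d+k-2$ for $k\ge2$.

The setting is that of \cite{LS}. The data $(X_n)_{n\ge0}$ are i.i.d.\ in $\R^m$ and the $\xi_n$ are i.i.d.\ standard Gaussian in $\R^d$. These two sequences and $\theta_0$ are independent. Fix $q,\rho\ge1$, $r\ge q/2$, $\eta,\varepsilon\in(0,1)$ and $\beta>0$. Throughout, $0<\lambda\le1$ and
\[
p=2r,\qquad \delta=\sqrt\lambda,\qquad \sigma=\sqrt{2/\beta}.
\]
The loss $F:\R^d\times\R^m\to\R$ is continuously differentiable, $F(\theta,X_0)$ is integrable, and $G=\nabla_\theta F$. The objective and its gradient are
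\[
u(\theta)=\E F(\theta,X_0)+\frac{\eta}{p+2}|\theta|^{p+2},\qquad
h(\theta)=\nabla u(\theta)=\E G(\theta,X_0)+\eta|\theta|^p\theta .
\]

\begin{assumption}\label{ass:lip}
For some $L_G>0$ and all $\theta,y\in\R^d$, $x\in\R^m$,
\[
|G(\theta,x)-G(y,x)|\le L_G(1+|x|)^\rho(1+|\theta|+|y|)^{q-1}|\theta-y| .
\]
\end{assumption}

\begin{assumption}\label{ass:mom}
$\E|\theta_0|^2<\infty$ and $\E K_G(X_0)^2<\infty$, where $K_G(x)=L_G(1+|x|)^\rho+|G(0,x)|$.
\end{assumption}

\begin{remark}
Assumption~\ref{ass:lip} is the same as in \cite{LS}. In place of Assumption~\ref{ass:mom}, that paper requires moments of order $16(2r+1)$ for $\theta_0$ and $16\rho(2r+1)$ for $X_0$. Its constants also contain $\E K_G(X_0)^4$, so its bounds are finite only when this moment is. Its learning rate satisfies $\lambda\le\lambda_{\max}$ with $\lambda_{\max}\le1$. Our hypotheses thus include every case covered there.
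\end{remark}

Both assumptions are in force from now on. Put $L=\max\{1,\|K_G(X_0)\|_2\}$ and
\begin{gather*}
L_h=(p+2)L,\qquad R=2\cdot4^pL/\eta,\qquad K=3L(1+R)^{p-1},\qquad b=2L(1+R)^{p+1},\\
\kappa(t)=K\ \text{ for } t\le R,\qquad \kappa(t)=-\eta/4\ \text{ for } t>R .
\end{gather*}
The next proposition collects the properties of the objective that we need. It is proved in Appendix~\ref{app:aux}.

\begin{proposition}\label{prop:h}
For all $\theta,y\in\R^d$, with $t=|\theta-y|$,
\begin{gather}
|h(\theta)|\le L_h(1+|\theta|)^{p+1},\qquad |h(\theta)-h(y)|\le L_h(1+|\theta|+|y|)^p\,t,\label{eq:hlip}\\
t^2-2\ip{\theta-y}{h(\theta)-h(y)}\le\kappa(t)\,t^2.\label{eq:mono}
\end{gather}
Moreover $\ip{\theta}{h(\theta)}\ge|\theta|^2-b$, so $u$ grows at least quadratically. If $Z\sim\pi_\beta$ and $k\ge2$, then $\|Z\|_k^2\le b+(d+k-2)/\beta$.
\end{proposition}

\subsection{Mechanism of TH$\varepsilon$O POULA}

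The drift in \eqref{eq:alg} is $H_\lambda(\theta,x)=\hG(\theta,x)+a(\theta)\theta$, where, for $i=1,\dots,d$,
\[
\hG^{(i)}=\frac{G^{(i)}}{1+\delta|G^{(i)}|}\Big(1+\frac{\delta}{\varepsilon+|G^{(i)}|}\Big),
\qquad
a(\theta)=\frac{\eta|\theta|^p}{1+\delta|\theta|^p}.
\]
Note that $0\le\lambda a(\theta)\le1$. Two further features of this formula matter. The mean of $H_\lambda$ is within $O(\delta)$ of $h$, up to a polynomial factor. Also, $\hG$ and $a$ saturate at the same order $1/\delta$, so the regularization still dominates the loss gradient after both have been tamed. The following statement is proved in Appendix~\ref{app:aux}.

\begin{proposition}\label{prop:H}
Let $M=2^{p+1}(L^2+2\sqrt d)/\eta$. For all $\theta\in\R^d$,
\begin{equation}\label{eq:cons}
\|H_\lambda(\theta,X_0)\|_2\le M(1+|\theta|)^{p+1},\qquad
|\E H_\lambda(\theta,X_0)-h(\theta)|\le\delta M(1+|\theta|)^{2p+1}.
\end{equation}
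If $|\theta|\ge1$, then
\begin{equation}\label{eq:dom}
a(\theta)\ge\eta/2,\qquad \max\{1,\|\hG(\theta,X_0)\|_2\}\le Ma(\theta).
\end{equation}
\end{proposition}

\subsection{Convergence Analysis}

The three statements below are the results of \cite[Section~2.3]{LS}, under our weaker hypotheses. The first is the main theorem. The positive constants $C_0,\dots,C_7$ are listed in Table~\ref{tab}, and none of them depends on $n$, $\lambda$ or $\varepsilon$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:lip} and~\ref{ass:mom}, for every $\lambda\in(0,1]$ and $n\ge0$,
\[
W_1\big(\cL(\theta_n^\lambda),\pi_\beta\big)\le C_1\sqrt\lambda+C_2e^{-C_0\lambda n}.
\]
\end{theorem}

\begin{corollary}\label{cor}
Under the same conditions,
\[
W_2\big(\cL(\theta_n^\lambda),\pi_\beta\big)\le C_3\lambda^{1/4}+C_4e^{-C_5\lambda n}.
\]
\end{corollary}

\begin{theorem}\label{thm:risk}
If in addition $\E|\theta_0|^{4r+2}<\infty$, then
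\[
\E u(\theta_n^\lambda)-\min u\le C_6\,W_2\big(\cL(\theta_n^\lambda),\pi_\beta\big)+C_7/\beta .
\]
\end{theorem}

\begin{remark}
Fix $L$, $r$, $\eta$, $\beta$ and the moments of $\theta_0$. Then the rates $C_0$ and $C_5$ do not depend on $d$, and the other constants grow at most polynomially in $d$. The bounds on $C_1,\dots,C_4$ in \cite{LS} are exponential in $d$. Our constants remain exponential in $\beta$ and in a power of $L/\eta$, and we have not tried to optimize them.
\end{remark}

\section{Comparison with Other Analyses}\label{sec:comp}

The proof in \cite{LS} begins with moment bounds for the algorithm up to order $16(2r+1)$. It then introduces a continuous-time interpolation and a family of restarted diffusions, and bounds the moments of the latter through a Lyapunov function. It\^o's formula and Gronwall's inequality control the error on each block. The block errors are summed in a weighted semimetric by means of the contraction theorem of \cite{EGZ}, which is quoted. None of these steps occurs in our proof of Theorem~\ref{thm:main}. In particular, the contraction is proved here, and it comes down to $\cosh x\ge1+x^2/2$.

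The moment estimates are also a delicate point of the original argument. In \cite[Appendix~B]{LS}, a radius $M_0$ is chosen outside which a certain function $f^\lambda(\theta)$ is at least $\eta\sqrt\lambda/2$. That function is at most $2\eta\lambda|\theta|^{2r}$, so $M_0$ cannot be independent of $\lambda$. Our proof of Theorem~\ref{thm:main} avoids this step. Lemma~\ref{lem:mom}, which we need only for the excess risk, supplies moment bounds that are uniform in $\lambda$.

The discrete couplings of \cite{MMS,BMW} show that two copies of a numerical scheme contract. This requires Lipschitz and two-point dissipativity conditions on the drift of the scheme, and a small step size. We ask only for contraction up to an error $O(\lambda^{3/2})$ per step. Our two chains therefore never have to meet, and no two-point condition on $H_\lambda$ is used. Gradient noise is handled differently as well. The bound in \cite[Theorem~1.4]{MMS} has order $\sqrt\lambda$ when the variance of the stochastic gradient is $O(\lambda)$. Concavity in the squared distance gives this order for a variance that does not shrink with $\lambda$.

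\section{Overview of the Proofs}\label{sec:proofs}

We construct a stationary chain and couple the algorithm to it. We then state three one-step estimates and combine them.

\subsection{Auxiliary processes}\label{sec:aux}

\paragraph{A stationary chain.}
Take $Z_0\sim\pi_\beta$ and standard Gaussian vectors $\zeta_1,\zeta_2,\dots$, all independent of each other, of $\theta_0$ and of the data. Given $Z_n$, solve
\[
z_n''(s)=-2\lambda h(z_n(s)),\qquad z_n(0)=Z_n,\qquad z_n'(0)=\sigma\delta\zeta_{n+1},
\]
and set $Z_{n+1}=z_n(1)$. This Hamiltonian flow conserves the energy $\mathcal E=u(z)+|z'|^2/(4\lambda)$, whose sublevel sets are compact, so it exists for all time. It preserves Lebesgue measure on $\R^{2d}$ by Liouville's theorem \cite[\S16]{arnold}.\footnote{The theorem is usually stated for smooth $u$. It extends to locally Lipschitz $h$ by mollifying $u$, since the mollified flows and their inverses converge locally uniformly.} Hence it preserves the law with density proportional to $e^{-\beta\mathcal E}$, which is $\pi_\beta\otimes\mathcal N(0,\sigma^2\lambda I_d)$. By induction on $n$,
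\begin{equation}\label{eq:stat}
z_n(s)\sim\pi_\beta,\qquad z_n'(s)\sim\mathcal N(0,\sigma^2\lambda I_d)\qquad(n\ge0,\ 0\le s\le1).
\end{equation}
Taylor's formula puts the chain in the same form as the algorithm:
\begin{equation}\label{eq:Z}
Z_{n+1}=Z_n-\lambda v_n+\sigma\delta\zeta_{n+1},\qquad v_n=\int_0^1 2(1-s)\,h(z_n(s))\,\rd s .
\end{equation}

\paragraph{The coupling.}
Let
\[
S(x)=-2\sigma x\,\one_{\{2\sigma|x|\le1\}},\qquad J=[2\delta,R+1].
\]
Then $S$ is odd and $|S|\le1$. The map $x\mapsto x+S(x)/\sigma$ changes the sign of $x$ on a symmetric interval and is the identity elsewhere, so it preserves $\mathcal N(0,1)$.

We define the noise in \eqref{eq:alg} recursively. Write $\theta_n^\lambda-Z_n=t_ne_n$ with $t_n\ge0$ and $|e_n|=1$, taking a fixed unit vector if $t_n=0$. Put
\begin{equation}\label{eq:xi}
S_n=S(\ip{e_n}{\zeta_{n+1}})\,\one_J(t_n),\qquad \xi_{n+1}=\zeta_{n+1}+\sigma^{-1}S_ne_n .
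\end{equation}
Let $\cF_n$ be generated by $\theta_0$, $Z_0$ and $(X_j,\zeta_j)_{1\le j\le n}$. Given $\cF_n$ and $X_{n+1}$, the vector $\xi_{n+1}$ is standard Gaussian, because only the $e_n$-coordinate of $\zeta_{n+1}$ is changed, by a map that preserves its law. So $(\theta_n^\lambda)$ has the law of TheoPouLa, and it suffices to bound $\E t_n$ and $\E t_n^2$.

\subsection{Primary estimates}

The lemmas of this subsection are proved in Appendix~\ref{app:lemmas}. The first is a mean-square estimate for the drift step. Its error term $\Gamma$ does not depend on $\theta$.

\begin{lemma}\label{lem:drift}
For all $\theta,y,v\in\R^d$, with $t=|\theta-y|$,
\[
\E\big|\theta-y-\lambda\big(H_\lambda(\theta,X_0)-v\big)\big|^2\le t^2+\lambda\kappa(t)t^2+\lambda^2\,\Gamma(y,v),
\]
where $\Gamma(y,v)=2\lambda^{-1}|v-h(y)|^2+\big(3M(1+|y|+|v|)\big)^{4p+4}$.
\end{lemma}

Along the stationary chain this error term has bounded mean.

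\begin{lemma}\label{lem:local}
If a random vector $y_n$ satisfies $|y_n-Z_n|\le\delta$, then $\E\Gamma(y_n,v_n)\le\bar\Gamma$. The constant $\bar\Gamma$ is given in Table~\ref{tab} and does not depend on $n$ or $\lambda$.
\end{lemma}

We now define the cost function. Let $N\sim\mathcal N(0,1)$ and
\begin{gather*}
\bar R=R+2,\qquad \alpha=\frac{K\bar R}{\E S(N)^2},\qquad \gamma=\frac{e^{-\alpha\bar R}}{\bar R},\qquad C_0=\frac{\eta\gamma}{8},\\
w(t)=\max\Big\{\frac{e^{-\alpha t}}{\max\{t,\delta\}},\,\gamma\Big\},\qquad f(t)=\int_0^t s\,w(s)\,\rd s .
\end{gather*}
Thus $f'(t)$ equals $te^{-\alpha t}/\delta$ on $[0,\delta]$, $e^{-\alpha t}$ on $[\delta,\bar R]$, and $\gamma t$ on $[\bar R,\infty)$. In particular $f'\le1$ on $[0,\bar R]$ and $f'\ge\gamma$ on $[\delta,\infty)$, and
\begin{equation}\label{eq:fbounds}
\gamma\le w\le1/\delta,\qquad \gamma\max\{t-\delta,\,t^2/2\}\le f(t)\le\max\{t,t^2\}.
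\end{equation}
Since $w$ is nonincreasing, $f(t)$ is a concave function of $t^2$:
\begin{equation}\label{eq:tangent}
f(s)\le f(t)+\tfrac12w(t)(s^2-t^2)\qquad(s,t\ge0).
\end{equation}
The third lemma says that the gain from reflection outweighs the expansion allowed by $\kappa$.

\begin{lemma}\label{lem:refl}
For $t\ge0$ and $T=t+\delta S(N)\one_J(t)$,
\[
\E\Big[f(T)+\frac\lambda2\kappa(T)Tf'(T)\Big]\le(1-C_0\lambda)f(t)+2K\lambda^{3/2}.
\]
\end{lemma}

The last lemma is used only for Theorem~\ref{thm:risk}.

\begin{lemma}\label{lem:mom}
For all $k\ge2$ and $n\ge0$, $\E|\theta_n^\lambda|^k\le\E|\theta_0|^k+A_k$, with $A_k$ as in Table~\ref{tab}.
\end{lemma}

\subsection{Proofs of main results}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Use the coupling of Section~\ref{sec:aux}. Put $y_n=Z_n-\delta S_ne_n$ and $T_n=|\theta_n^\lambda-y_n|=t_n+\delta S_n$. By \eqref{eq:alg}, \eqref{eq:Z} and \eqref{eq:xi},
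\[
\theta_{n+1}^\lambda-Z_{n+1}=\theta_n^\lambda-y_n-\lambda\big(H_\lambda(\theta_n^\lambda,X_{n+1})-v_n\big).
\]
The vectors $\theta_n^\lambda,y_n,v_n$ are determined by $\cF_n$ and $\zeta_{n+1}$, and $X_{n+1}$ is independent of these. Apply \eqref{eq:tangent} with $s=t_{n+1}$ and $t=T_n$, then Lemma~\ref{lem:drift}, and then $w\le1/\delta$:
\begin{align*}
\E[f(t_{n+1})\mid\cF_n,\zeta_{n+1}]
&\le f(T_n)+\tfrac12w(T_n)\big(\lambda\kappa(T_n)T_n^2+\lambda^2\Gamma(y_n,v_n)\big)\\
&\le f(T_n)+\frac\lambda2\kappa(T_n)T_nf'(T_n)+\lambda^{3/2}\,\Gamma(y_n,v_n).
\end{align*}
Given $\cF_n$, the variable $\ip{e_n}{\zeta_{n+1}}$ is standard Gaussian. Lemmas~\ref{lem:refl} and~\ref{lem:local} therefore give
\begin{equation}\label{eq:rec}
\E f(t_{n+1})\le(1-C_0\lambda)\,\E f(t_n)+(2K+\bar\Gamma)\lambda^{3/2}.
\end{equation}
By \eqref{eq:fbounds} and Proposition~\ref{prop:h}, $\E f(t_0)\le1+2\E|\theta_0|^2+2(b+d/\beta)=\gamma C_2$. Iterating \eqref{eq:rec},
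\begin{equation}\label{eq:final}
\gamma^{-1}\E f(t_n)\le C_2e^{-C_0\lambda n}+\frac{2K+\bar\Gamma}{\gamma C_0}\sqrt\lambda=C_2e^{-C_0\lambda n}+(C_1-1)\sqrt\lambda .
\end{equation}
Finally $Z_n\sim\pi_\beta$, so \eqref{eq:fbounds} gives $W_1(\cL(\theta_n^\lambda),\pi_\beta)\le\E t_n\le\sqrt\lambda+\gamma^{-1}\E f(t_n)$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor}}]
By \eqref{eq:fbounds}, $W_2(\cL(\theta_n^\lambda),\pi_\beta)^2\le\E t_n^2\le2\gamma^{-1}\E f(t_n)$. Apply \eqref{eq:final} and take square roots.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:risk}}]
We use the decomposition and the entropy argument of \cite{raginsky}, as does \cite{LS}. Let $Z\sim\pi_\beta$ be coupled with $\theta_n^\lambda$ in any way. By \eqref{eq:hlip},
\[
|u(\theta_n^\lambda)-u(Z)|\le L_h(1+|\theta_n^\lambda|+|Z|)^{p+1}|\theta_n^\lambda-Z|.
\]
The Cauchy--Schwarz inequality, Proposition~\ref{prop:h} and Lemma~\ref{lem:mom} with $k=2p+2$ give $\E u(\theta_n^\lambda)-\E u(Z)\le C_6\|\theta_n^\lambda-Z\|_2$. Taking the infimum over couplings yields the first term.

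Next let $\theta^*$ minimize $u$, and let $Y=\theta^*+\tau\zeta$ with $\zeta$ standard Gaussian and $\tau^2=1/(d+\beta)$. Write $\operatorname{Ent}$ for differential entropy. Nonnegativity of the relative entropy of $\cL(Y)$ with respect to $\pi_\beta$ reads
\[
\beta\E u(Z)-\operatorname{Ent}(Z)\le\beta\E u(Y)-\operatorname{Ent}(Y).
\]
A centered isotropic Gaussian maximizes entropy for a given second moment, so
\[
\operatorname{Ent}(Z)-\operatorname{Ent}(Y)\le\frac d2\log\frac{\E|Z|^2}{d\tau^2}\le\frac d2\log\big((b+d/\beta)(1+\beta/d)\big).
\]
Since $h(\theta^*)=0$, Proposition~\ref{prop:h} gives $|\theta^*|^2\le b$ and $u(\theta^*+x)-u(\theta^*)\le\frac12L_h(1+2\sqrt b+|x|)^p|x|^2$. By H\"older's inequality and $\|\zeta\|_{p+2}^2\le(p+1)d$,
\[
\beta\big(\E u(Y)-u(\theta^*)\big)\le\frac d2(p+1)L_h\big(1+2\sqrt b+\sqrt{p+1}\big)^p .
\]
The last three displays give $\E u(Z)-u(\theta^*)\le C_7/\beta$.
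\end{proof}

\section{Conclusion and Discussion}

The convergence of TheoPouLa follows from a mean-square estimate for one step and an inequality for one real Gaussian variable. The formula for $H_\lambda$ enters the proof of Theorem~\ref{thm:main} only through $0\le\lambda a\le1$ and Proposition~\ref{prop:H}. The same proof therefore covers any other taming and boosting functions with these properties.

\appendix

\section{Auxiliary Results}\label{app:aux}

Since $q\le p$, Assumption~\ref{ass:lip} gives
\begin{equation}\label{eq:G}
\|G(\theta,X_0)\|_2\le L(1+|\theta|)^p,\qquad
\E|G(\theta,X_0)-G(y,X_0)|\le L(1+|\theta|+|y|)^{p-1}|\theta-y|.
\end{equation}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:h}}]
The Jacobian of $|\theta|^p\theta$ has norm $(p+1)|\theta|^p$, so \eqref{eq:hlip} follows from \eqref{eq:G}.

For \eqref{eq:mono}, let $s=|\theta|+|y|\ge t$. As $p\ge1$,
\[
\ip{\theta-y}{|\theta|^p\theta-|y|^py}=\tfrac12(|\theta|^p+|y|^p)t^2+\tfrac12(|\theta|^p-|y|^p)(|\theta|^2-|y|^2)\ge(s/2)^pt^2 .
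\]
Hence $\ip{\theta-y}{h(\theta)-h(y)}\ge\phi\,t^2$ with $\phi=\eta(s/2)^p-L(1+s)^{p-1}$. If $s\ge R$, then $\eta(s/2)^p\ge\eta4^{-p}(1+s)^p\ge2L(1+s)^{p-1}$, so $1-2\phi\le-1\le\kappa(t)$. If $s<R$, then $t<R$ and $1-2\phi\le K=\kappa(t)$.

By \eqref{eq:G}, $\ip{\theta}{h(\theta)}\ge\eta|\theta|^{p+2}-L|\theta|(1+|\theta|)^p$. For $|\theta|\ge R$ this is at least $(2\cdot4^p-2^p)L|\theta|^{p+1}\ge|\theta|^2$. For $|\theta|<R$ it is at least $-b/2\ge|\theta|^2-b$. So $u$ grows at least quadratically and $\pi_\beta$ has all moments. Integration by parts gives
\[
\frac{d+k-2}{\beta}\,\E|Z|^{k-2}=\E\big[|Z|^{k-2}\ip{Z}{h(Z)}\big]\ge\E|Z|^k-b\,\E|Z|^{k-2},
\]
and the last claim follows from $\E|Z|^{k-2}\le\|Z\|_k^{k-2}$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:H}}]
For real $g$, the number $g/(1+\delta|g|)$ has modulus at most $\min\{|g|,1/\delta\}$ and differs from $g$ by at most $\delta g^2$. Multiplying it by $1+\delta/(\varepsilon+|g|)$ changes it by at most $\delta$. Hence
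\begin{equation}\label{eq:Ghat}
|\hG|\le\min\{|G|,\sqrt d/\delta\}+\sqrt d,\qquad |\hG-G|\le\delta(|G|^2+\sqrt d).
\end{equation}
Also $0\le\eta|\theta|^p-a(\theta)\le\delta|\theta|^{2p}$. Together with \eqref{eq:G}, these bounds give \eqref{eq:cons}.

For $|\theta|\ge1$, put $c=\min\{|\theta|^p,1/\delta\}\ge1$. Then $a(\theta)=\eta/(|\theta|^{-p}+\delta)\ge\eta c/2$. On the other hand, \eqref{eq:G} and \eqref{eq:Ghat} give $\|\hG(\theta,X_0)\|_2\le(2^pL+2\sqrt d)c$. This proves \eqref{eq:dom}.
\end{proof}

\section{Proofs of Lemmas in Section~\ref{sec:proofs}}\label{app:lemmas}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:drift}}]
Put $\ell=1+|y|+|v|$, and omit the arguments $\theta$ and $X_0$ from $H_\lambda$, $\hG$ and $a$.

\emph{Case $t\ge2M\ell$.} Then $|\theta|\ge1$, so \eqref{eq:dom} gives $\|ay+\hG-v\|_2\le Ma\ell\le at/2$. Write
\[
\theta-y-\lambda(H_\lambda-v)=(1-\lambda a)(\theta-y)-\lambda(ay+\hG-v).
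\]
As $\lambda a\le1$, the $L^2$ norm of this vector is at most $(1-\lambda a/2)t\le(1-\lambda\eta/4)t$. Its square is at most $(1-\lambda\eta/4)t^2\le t^2+\lambda\kappa(t)t^2$.

\emph{Case $t<2M\ell$.} Then $1+|\theta|\le3M\ell$. Let $\Delta=(\E H_\lambda-h(\theta))+(h(y)-v)$. Expand the square, and use $-2\ip{\theta-y}{\Delta}\le t^2+|\Delta|^2$ and \eqref{eq:mono}:
\begin{align*}
\E|\theta-y-\lambda(H_\lambda-v)|^2
&=t^2-2\lambda\ip{\theta-y}{h(\theta)-h(y)+\Delta}+\lambda^2\|H_\lambda-v\|_2^2\\
&\le t^2+\lambda\kappa(t)t^2+\lambda|\Delta|^2+\lambda^2\|H_\lambda-v\|_2^2 .
\end{align*}
By \eqref{eq:cons}, $|\Delta|^2\le2|v-h(y)|^2+2\lambda M^2(3M\ell)^{4p+2}$ and $\|H_\lambda-v\|_2\le2M(3M\ell)^{p+1}$. The claim follows because $6M^2\le(3M\ell)^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:local}}]
Let $\mu=2+2\big(b+(d+4(p+1)^2)/\beta\big)^{1/2}$. By \eqref{eq:stat} and Proposition~\ref{prop:h}, for $0\le s\le1$,
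\[
\big\|1+|y_n|+|z_n(s)|\big\|_{4(p+1)^2}\le\mu,\qquad
\|z_n(s)-y_n\|_4\le\delta+\int_0^1\|z_n'(s')\|_4\,\rd s'\le(1+2\sigma\sqrt d)\,\delta .
\]
The vector $v_n$ is an average of the $h(z_n(s))$. So \eqref{eq:hlip} and the inequalities of Minkowski and H\"older give
\[
\|v_n-h(y_n)\|_2\le L_h\mu^p(1+2\sigma\sqrt d)\,\delta,\qquad
\big\|1+|y_n|+|v_n|\big\|_{4p+4}\le2L_h\mu^{p+1}.
\]
Substituting these bounds in the definition of $\Gamma$ gives $\E\Gamma(y_n,v_n)\le\bar\Gamma$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:refl}}]
\emph{Case $t<2\delta$.} Here $T=t$, and both $tf'(t)$ and $f(t)$ are at most $2\delta$. So $\frac12\kappa(t)tf'(t)+C_0f(t)\le2K\delta$.

\emph{Case $t>R+1$.} Again $T=t$, and \eqref{eq:fbounds} gives $\frac12\kappa(t)tf'(t)\le-\eta\gamma t^2/8\le-C_0f(t)$.

\emph{Case $t\in J$.} Now $t$ and $T$ lie in $[\delta,\bar R]$, where $f'(s)=e^{-\alpha s}$. Since $S(N)$ is symmetric and $\cosh x\ge1+x^2/2$, the choice of $\alpha$ gives
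\[
\E f(T)-f(t)=-\frac{e^{-\alpha t}}{\alpha}\,\E\big[\cosh(\alpha\delta S(N))-1\big]\le-\frac\lambda2K\bar R\,e^{-\alpha t}.
\]
The function $se^{-\alpha s}$ is $1$-Lipschitz on $[0,\infty)$ and $|T-t|\le\delta$, so $\kappa(T)Tf'(T)\le K(te^{-\alpha t}+\delta)$. Therefore
\[
\E\Big[f(T)+\frac\lambda2\kappa(T)Tf'(T)\Big]\le f(t)-\frac\lambda2K(\bar R-t)e^{-\alpha t}+\frac K2\lambda^{3/2}.
\]
It remains to note that $K(\bar R-t)e^{-\alpha t}\ge e^{-\alpha\bar R}=\gamma\bar R\ge\gamma f(t)\ge2C_0f(t)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:mom}}]
One step from a point $\theta$ leads to $\theta'=(1-\lambda a)\theta+V$, where $V=-\lambda\hG+\sigma\delta\xi$. By \eqref{eq:Ghat}, $\|V\|_k\le\delta\omega$ with $\omega=(2+\sigma)\sqrt{d+k}$. The Hessian of $|x|^k$ has norm $k(k-1)|x|^{k-2}$, and $\E\xi=0$. Taylor's formula and H\"older's inequality thus give
\[
\E|\theta'|^k\le(1-\lambda a)|\theta|^k+\lambda k|\theta|^{k-1}\|\hG\|_2+\lambda k^2\omega^2(|\theta|+\omega)^{k-2}.
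\]
Let $D=2^kkM\omega$. If $|\theta|\ge D$, then by \eqref{eq:dom} each of the last two terms is at most $\lambda a|\theta|^k/4$, and $a\ge\eta/2$. If $|\theta|<D$, then $\|\hG\|_2\le M(2D)^p$ by \eqref{eq:G} and \eqref{eq:Ghat}. Each of these two terms is then at most $\lambda(2D)^{k+p}$, and so is $\lambda\eta|\theta|^k/4$. In both cases
\[
\E|\theta'|^k\le(1-\lambda\eta/4)|\theta|^k+3\lambda(2D)^{k+p}.
\]
Iterating proves the lemma with $A_k=12(2D)^{k+p}/\eta$.
\end{proof}

\section{Table of Constants}

The constants $L,L_h,R,K,b,M$ are defined in Section~\ref{sec:algo}. For fixed $L$, only $M$ depends on $d$, and $M=O(\sqrt d)$. Table~\ref{tab} lists the remaining ones.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\caption{Constants in the main results.}\label{tab}
\begin{tabular}{cl}
\toprule
Symbol & Expression\\
\midrule
$\gamma$ & $(R+2)^{-1}\exp\big(-K(R+2)^2/\E S(N)^2\big)$\\
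$\mu$ & $2+2\big(b+(d+4(p+1)^2)/\beta\big)^{1/2}$\\
$\bar\Gamma$ & $2L_h^2\mu^{2p}(1+2\sigma\sqrt d)^2+(6ML_h\mu^{p+1})^{4p+4}$\\
$A_k$ & $12\eta^{-1}\big(2^{k+1}kM(2+\sigma)\sqrt{d+k}\big)^{k+p}$\\
\midrule
$C_0$ & $\eta\gamma/8$\\
$C_1$ & $1+(2K+\bar\Gamma)/(\gamma C_0)$\\
$C_2$ & $\gamma^{-1}\big(1+2\E|\theta_0|^2+2(b+d/\beta)\big)$\\
$C_3,\ C_4,\ C_5$ & $\sqrt{2C_1},\quad\sqrt{2C_2},\quad C_0/2$\\
$C_6$ & $L_h\big(\mu+(\E|\theta_0|^{2p+2}+A_{2p+2})^{1/(2p+2)}\big)^{p+1}$\\
$C_7$ & $\frac d2\big[\log\big((b+d/\beta)(1+\beta/d)\big)+(p+1)L_h(1+2\sqrt b+\sqrt{p+1})^p\big]$\\
\bottomrule
\end{tabular}
\end{table}

\begin{thebibliography}{99}\small

\bibitem{arnold} V.~I. Arnold. \emph{Mathematical Methods of Classical Mechanics}. Second edition, Springer, 1989.

\bibitem{BMW} J.~Bao, M.~B. Majka and J.~Wang. Geometric ergodicity of modified Euler schemes for SDEs with super-linearity. arXiv:2412.19377.

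\bibitem{BIK} W.-J. Beyn, E.~Isaak and R.~Kruse. Stochastic C-stability and B-consistency of explicit and implicit Euler-type schemes. \emph{J. Sci. Comput.} 67, 2016. arXiv:1411.6961.

\bibitem{chau} N.~H. Chau, \'E.~Moulines, M.~R\'asonyi, S.~Sabanis and Y.~Zhang. On stochastic gradient Langevin dynamics with dependent data streams: the fully nonconvex case. \emph{SIAM J. Math. Data Sci.} 3(3):959--986, 2021.

\bibitem{cheng} X.~Cheng, D.~Yin, P.~Bartlett and M.~Jordan. Stochastic gradient and Langevin processes. \emph{ICML}, 2020. arXiv:1907.03215.

\bibitem{DE} A.~Durmus and A.~Eberle. Asymptotic bias of inexact Markov chain Monte Carlo methods in high dimension. arXiv:2108.00682.

\bibitem{eberle} A.~Eberle. Reflection couplings and contraction rates for diffusions. \emph{Probab. Theory Related Fields} 166:851--886, 2016.

\bibitem{EGZ} A.~Eberle, A.~Guillin and R.~Zimmer. Quantitative Harris-type theorems for diffusions and McKean--Vlasov processes. \emph{Trans. Amer. Math. Soc.} 371:7135--7173, 2019.

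\bibitem{EM} A.~Eberle and M.~B. Majka. Quantitative contraction rates for Markov chains on general state spaces. \emph{Electron. J. Probab.} 24, 2019.

\bibitem{hwang} C.-R. Hwang. Laplace's method revisited: weak convergence of probability measures. \emph{Ann. Probab.} 8:1177--1182, 1980.

\bibitem{etheo} D.-Y. Lim, A.~Neufeld, S.~Sabanis and Y.~Zhang. Langevin dynamics based algorithm e-TH$\varepsilon$O POULA for stochastic optimization problems with discontinuous stochastic gradient. arXiv:2210.13193.

\bibitem{LS} D.-Y. Lim and S.~Sabanis. Polygonal unadjusted Langevin algorithms: creating stable and efficient adaptive algorithms for neural networks. \emph{J. Mach. Learn. Res.} 25(53):1--52, 2024. Section references are to arXiv:2105.13937.

\bibitem{LR} T.~Lindvall and L.~C.~G. Rogers. Coupling of multidimensional diffusions by reflection. \emph{Ann. Probab.} 14:860--872, 1986.

\bibitem{tusla} A.~Lovas, I.~Lytras, M.~R\'asonyi and S.~Sabanis. Taming neural networks with TUSLA: nonconvex learning via adaptive stochastic gradient Langevin algorithms. \emph{SIAM J. Math. Data Sci.} 5(2):323--345, 2023.

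\bibitem{LW} D.~Luo and J.~Wang. Exponential convergence in $L^p$-Wasserstein distance for diffusion processes without uniformly dissipative drift. \emph{Math. Nachr.} 289, 2016.

\bibitem{sgtula} I.~Lytras, N.~Makras and S.~Sabanis. The tamed subgradient unadjusted Langevin algorithm beyond convexity. arXiv:2608.06283.

\bibitem{LM} I.~Lytras and P.~Mertikopoulos. Tamed Langevin sampling under weaker conditions. arXiv:2405.17693.

\bibitem{MMS} M.~B. Majka, A.~Mijatovi\'c and \L.~Szpruch. Non-asymptotic bounds for sampling algorithms without log-concavity. \emph{Ann. Appl. Probab.} 30, 2020. arXiv:1808.07105.

\bibitem{neal} R.~M. Neal. MCMC using Hamiltonian dynamics. In \emph{Handbook of Markov Chain Monte Carlo}, Chapman \& Hall/CRC, 2011.

\bibitem{raginsky} M.~Raginsky, A.~Rakhlin and M.~Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. \emph{COLT}, 2017. arXiv:1702.03849.

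\bibitem{welling} M.~Welling and Y.~W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. \emph{ICML}, 2011.

\bibitem{relta} Y.~Zhou and Z.~Chen. RELTA-SGLD: relative-growth localized taming for nonconvex stochastic-gradient Langevin learning. arXiv:2607.19544.

\end{thebibliography}
\end{document}
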